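# THE MINIMAX RISK TO ALL ORDERS FOR ASYMMETRIC LOSS FUNCTIONS, IN SMOOTH MODELS WITH A NONDEGENERATE INTERIOR HARDEST POINT

Claude

*Autonomous unpublished manuscript*

Takagi extended Hájek's first-order minimax bound to asymmetric losses. We study the finite-sample minimax problem that this bound approximates. The model is smooth and i.i.d., with a compact parameter set of any finite dimension. The loss has at most exponential growth and a unique, well-separated, nondegenerate optimal shift. It must be smooth, or else bowl-shaped if the observations have a suitably smooth density. When the first-order bound has a unique nondegenerate interior maximum, we prove that the minimax risk has a complete asymptotic expansion in powers of $n^{-1/2}$. The minimax regret over the bound is governed by an explicit function that couples the asymmetry of the loss to the skewness of the likelihood. When that function has such a maximum, the regret has a complete expansion in powers of $n^{-1/4}$. In both cases every exactly minimax estimator is determined to all orders near the maximum point.

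*AMS subject classifications.* Primary 62C20, 62F12; secondary 62E20.

*Key words and phrases.* Minimax risk, asymmetric loss, higher-order asymptotics, least favorable prior, semiclassical expansion.

## 1. Introduction.

Let the error of an estimator $T$ be measured by $\ell(\sqrt n(T-\theta))$. For symmetric $\ell$, Hájek (1972) found the local asymptotic minimax bound and, for a scalar parameter, the form of the estimators attaining it. Takagi (1994) removed the symmetry in the scalar case. His bound is
$$\rho(\theta)=\min_b E\,\ell\big(b+N(0,J(\theta)^{-1})\big),$$
where $J$ is the Fisher information. An estimator attaining it must be asymptotically linear, with bias equal to the minimizer $\beta(\theta)$. Lepskii (1987) had treated the normal case, and Bhattacharya and Basu (2006) treated mixed normal limits.

These results approximate two finite-sample objects, the minimax risk and the minimax estimator. We determine the first up to an error smaller than every power of $n$, and the second to the same accuracy near the hardest parameter value. Suppose that the smoothness and nondegeneracy assumptions of Section 2 hold, and let $K\subset\mathbb R^d$ be compact. If $\rho$ has a unique maximum on $K$, at a nondegenerate interior point $\theta^*$, then
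$$\inf_T\sup_{\theta\in K}E_\theta\ell(\sqrt n(T-\theta))\sim\rho(\theta^*)+\frac{V(\theta^*)-\omega}{\sqrt n}+\sum_{k\ge2}a_kn^{-k/2}.\tag{1.1}$$
The constant $\omega>0$ and the function $V$ are explicit, and $V=0$ for symmetric losses. If $V$ has such a maximum at $\theta^*$, then
$$\inf_T\sup_{\theta\in K}\{E_\theta\ell(\sqrt n(T-\theta))-\rho(\theta)\}\sim\frac{V(\theta^*)}{n^{1/2}}-\frac{\omega'}{n^{3/4}}+\sum_{k\ge4}a_k'n^{-k/4},\tag{1.2}$$
with an explicit $\omega'>0$. In both problems the exactly minimax estimators satisfy the Hájek–Takagi necessary condition at $\theta^*$, with all higher terms prescribed as well. This holds in every dimension, although for $d\ge3$ Stein's (1956) phenomenon shows that first-order optimality alone need not force that condition.

Exact minimax solutions are known in special problems, such as the binomial problem of Hodges and Lehmann (1950). The closest general work is the second-order minimax theory of Levit (1980, 1985); see also Bickel (1981). There the first-order bound is constant, no term of order $n^{-1/2}$ occurs, and the term of order $n^{-1}$ is a principal Dirichlet eigenvalue. Formula (1.2) shows that asymmetry can produce two larger terms, both determined at a single point.

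Expansions for a given estimator or a fixed prior are classical [Johnson (1970), Gusev (1975, 1976), Bhattacharya and Ghosh (1978)]. Yano (2026) gives recent second-order expansions of decisions under losses that include LINEX. Our computation of $V$ belongs to this tradition and to the higher-order efficiency theory of Pfanzagl and Wefelmeyer (1978). Those results do not give the minimax risk, because the least favorable prior is unknown and changes with $n$. We know of no earlier expansion of the minimax risk to all orders in general parametric models, even for squared error.

We use priors proportional to $\exp\{-\sqrt nS(\theta)\}$ with $S$ a polynomial. The implicit function theorem selects $S$ so that the risk of the corresponding approximate Bayes estimator has an arbitrarily flat maximum at $\theta^*$. The Bayes risk and the maximum risk then agree to arbitrarily high order. This combines the classical equalizer principle with the WKB construction at the bottom of a potential well [Helffer and Sjöstrand (1984)].

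The assumptions are listed in Section 2. Section 3 constructs the estimators, expands their risks and shows that they are nearly Bayes. The theorems are proved in Section 4 and applied to linear and LINEX losses in Section 5. Elementary facts about the assumptions are collected in the Appendix.

## 2. Notation and assumptions.

The observations $X_1,\dots,X_n$ are independent with density $f(x,\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. Put $\lambda=\log f$, $s=\nabla_\theta\lambda$ and $\lambda_\alpha=\partial_\theta^\alpha\lambda$. "Smooth" means $C^\infty$.

**ASSUMPTION A.**

(A1) The density is positive and smooth in $\theta$, the parameter is identifiable, and $J(\theta)=E_\theta ss^\top$ is nonsingular.

(A2) For every compact $K_0\subset\Theta$, every $\alpha\neq0$ and every $p\ge1$,
$$\sup_{\theta\in K_0}E_\theta\sup_{t\in K_0}|\lambda_\alpha(X,t)|^p<\infty.$$

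Write $\Sigma=J^{-1}$ and $g(\theta,b)=E\,\ell(b+N(0,\Sigma(\theta)))$.

**ASSUMPTION B.**

(B1) The loss is Borel, and $0\le\ell(z)\le Ce^{C|z|}$.

(B2) For each $\theta\in\Theta$, the function $g(\theta,\cdot)$ has a unique minimizer $\beta(\theta)$, at which its Hessian $H(\theta)$ is positive definite. The minimum $\rho(\theta)$ is less than $\liminf_{|z|\to\infty}\ell(z)$.

**ASSUMPTION C.** At least one of the following holds.

(C1) The loss is smooth, and each of its derivatives has at most exponential growth.

(C2) The sample space is Euclidean and contains an open set $O$ on which the dominating measure is Lebesgue measure and $f$ is smooth in $(x,\theta)$. For every $\theta$ and every $v\ne0$, the gradient $\nabla_x(v\cdot s)$ is nonzero somewhere in $O$. Moreover,
$$\int_{|z|\le r}\operatorname{osc}_\delta\ell(z)\,dz\le C\delta e^{Cr},\qquad 0<\delta\le1\le r,\tag{2.1}$$
where $\operatorname{osc}_\delta\ell(z)$ is the oscillation of $\ell$ on the open ball of radius $\delta$ about $z$.

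Condition (C1) allows discrete data, and (C2) allows discontinuous losses. Given (B1), every convex loss tending to infinity satisfies (B2), and every bowl-shaped loss, meaning one with convex sublevel sets, satisfies (2.1). See Lemma A.2.

By (B2), $\beta$ is locally bounded. It is continuous by uniqueness, and smooth by the implicit function theorem. Let $g_{abc}$ denote the third derivatives of $g(\theta,\cdot)$ at $\beta(\theta)$, and define
$$G_{ijk}=\sum_{a,b,c}g_{abc}\Sigma_{ai}\Sigma_{bj}\Sigma_{ck},\qquad L_{ijk}=E_\theta\,\partial_i\partial_j\partial_k\lambda(X,\theta).$$
The two functions that enter our formulas are
$$A(\theta)=\Sigma H\Sigma,\qquad V(\theta)=-\frac16\,G\cdot L=-\frac16\sum_{i,j,k}G_{ijk}L_{ijk}.\tag{2.2}$$

Estimators take values in $\mathbb R^d$ and may be randomized. Fix a compact set $K\subset\Theta$. For a function $q$ on $K$, put
$$R_n(\theta,T)=E_\theta\ell(\sqrt n(T-\theta)),\qquad\mathcal M_n(q)=\inf_T\sup_{\theta\in K}\{R_n(\theta,T)-q(\theta)\}.$$
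Thus $\mathcal M_n(0)$ is the minimax risk, and $\mathcal M_n(\rho)$ is the minimax regret over Takagi's bound.

Throughout, $\varepsilon=n^{-1/2}$, $n$ is large, and bounds are uniform in $\theta\in K$. The positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$, and an event is negligible if its probability is.

Fix a compact $K'\subset\Theta$ whose interior contains $K$, and let $\hat\theta$ be a measurable maximizer of the likelihood over $K'$. Finally, put
$$m_\alpha(\theta)=E_\theta\lambda_\alpha(X,\theta),\qquad Z(\psi)=\varepsilon\sum_{i=1}^n\{\psi(X_i,\theta)-E_\theta\psi\},\qquad Y=\Sigma(\theta)Z(s).$$
The letter $Z$ alone denotes a finite vector of the variables $Z(\lambda_\alpha)$, $\alpha\neq0$, which includes $Z(s)$.

## 3. Preliminary lemmas.

The first lemma is a tail bound of the type developed by Ibragimov and Has'minskii (1981). Let
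$$\Lambda(u)=\prod_{i=1}^n\frac{f(X_i,\theta+\varepsilon u)}{f(X_i,\theta)}.$$

**LEMMA 3.1.** *Under Assumption A, for all $r>0$,*
$$P_\theta\big(\Lambda(u)\ge e^{-c|u|^2}\text{ for some }|u|\ge r\text{ with }\theta+\varepsilon u\in K'\big)\le Ce^{-cr^2}.$$
*In particular, $P_\theta(|\hat\theta-\theta|\ge\varepsilon r)\le Ce^{-cr^2}$.*

**PROOF.** We work in a compact neighborhood of $K'$. Lemma A.1(ii) gives $E_\theta\Lambda(u)^{1/2}\le e^{-c|u|^2}$. By (A2), $\nabla\log\Lambda(u)$ has mean $O(|u|)$ and bounded central moments.

Put $p=d+1$, and apply Sobolev's inequality to $\Lambda^{1/(4p)}$ on the unit cube $I_j$ centered at $j\in\mathbb Z^d$. With the Cauchy–Schwarz inequality, this gives
$$E_\theta\sup_{I_j}\Lambda^{1/4}\le C\int_{I_j}E_\theta\big[\Lambda^{1/4}(1+|\nabla\log\Lambda|^p)\big]du\le Ce^{-c|j|^2}.$$
Apply Markov's inequality and sum over the relevant cubes, decreasing $c$. The last assertion follows because $\Lambda\ge1$ at the maximizer. □

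The next lemma converts a stochastic expansion into a risk expansion. Step 3 of its proof is an integration by parts of Malliavin type; compare Bally and Caramellino (2016).

**LEMMA 3.2.** *Let Assumptions A, (B1) and C hold. Let the random vectors $\xi=\xi_n$ depend on $\theta$ and on a parameter $S$ in a compact Euclidean set. Suppose that the following hold uniformly in $(\theta,S)$.*

(i) *$P_\theta(|\xi|>r)\le Ce^{-cr^2}$.*

(ii) *There are a vector $b_0$ and vector polynomials $F_1,F_2,\dots$, depending smoothly on $(\theta,S)$, such that for every $\nu$ we have $|\xi-F|\le\varepsilon^\nu$ outside a negligible event, where*
$$F=Y+b_0+\sum_{k=1}^\nu\varepsilon^kF_k(Z).$$

*Then there are smooth functions $r_k(\theta,S)$ such that, for every $\nu$,*
$$E_\theta\ell(\xi)=\sum_{k<\nu}\varepsilon^kr_k(\theta,S)+O(\varepsilon^\nu)\tag{3.1}$$
*uniformly. Here $r_0=g(\theta,b_0)$. Wherever $b_0=\beta(\theta)$,*
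$$r_1=\tfrac16G\cdot\kappa+E^*[\nabla\ell(\beta+Y)\cdot E^*(F_1\mid Y)],\qquad\kappa_{ijk}=E_\theta s_is_js_k.\tag{3.2}$$
*Under $E^*$ the vector $Z$ is centered Gaussian with its original covariance, and $\nabla\ell$ is taken in the sense of distributions.*

**PROOF.** *Step 1: the characteristic function.* We claim that, for some $p=p(\nu)$ and all $\tau\in\mathbb R^d$,
$$E_\theta e^{i\tau\cdot F}=e^{i\tau\cdot b_0-\tau^\top\Sigma\tau/2}\sum_{k<\nu}\varepsilon^kP_k(i\tau)+O(\varepsilon^\nu(1+|\tau|)^p),\tag{3.3}$$
where the $P_k$ are polynomials with coefficients smooth in $(\theta,S)$.

Expand $\exp\{i\tau\cdot\sum_k\varepsilon^kF_k\}$ in $\varepsilon$. Since $Z$ has bounded moments, the remainder has the size stated in (3.3). The remaining terms are derivatives of the characteristic function of $Z$, evaluated at a linear function of $\tau$.

For $|v|\le c/\varepsilon$, this characteristic function equals $\exp\{\varepsilon^{-2}k_0(\varepsilon v)\}$, where $k_0$ is the logarithm of the characteristic function of one centered summand. The exponent has nonpositive real part and equals
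$$\int_0^1(1-y)\nabla^2k_0(y\varepsilon v)[v,v]\,dy.$$
Hence all derivatives of the exponential in $(\varepsilon,v)$ are polynomially bounded in $v$, and Taylor's formula in $\varepsilon$ applies. For $|\tau|\ge c/\varepsilon$, (3.3) is trivial once $p$ is large. This proves the claim.

The main term of (3.3) is the Fourier transform of
$$\varphi_\nu(z)=\sum_{k<\nu}\varepsilon^kP_k(-\nabla)\varphi_\Sigma(z-b_0),$$
where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. Define $r_k$ as the coefficient of $\varepsilon^k$ in $\int\ell\varphi_\nu$. It is smooth by (B1) and does not depend on $\nu>k$. The coefficient of $\varepsilon$ comes from the third cumulant of $Y$ and from $F_1$, which gives (3.2).

*Step 2: smooth losses.* Let $\ell_n(z)=\ell(z)\zeta(z/(\log n)^{2/3})$, where $\zeta$ is a smooth compactly supported cutoff equal to $1$ on the unit ball. By (i) and (B1), replacing $\ell$ by $\ell_n$ changes $E_\theta\ell(\xi)$ and $\int\ell\varphi_\nu$ negligibly. Also $\sup\ell_n\le n^{o(1)}$. Since $\nu$ is arbitrary, it suffices to prove, for $\nu\ge2$, that
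$$\Big|E_\theta\ell_n(\xi)-\int\ell_n\varphi_\nu\Big|\le\varepsilon^{\nu-1}n^{o(1)}.\tag{3.4}$$

Under (C1), every derivative of $\ell_n$ is bounded by $n^{o(1)}$. So is $\int(1+|\tau|)^p|\hat\ell_n(\tau)|d\tau$. We may therefore replace $\xi$ by $F$, and (3.4) follows from (3.3) by Fourier inversion.

*Step 3: high frequencies under* (C2). By compactness there is a smooth $w\ge0$, compactly supported in $O$, such that the matrix
$$\Gamma_{ab}=E_\theta[w\,\nabla_xs_a\cdot\nabla_xs_b]$$
is uniformly positive definite on $K$. Put $\mathcal L_a=w\nabla_xs_a\cdot\nabla_x$ and $\mathcal D_a=\varepsilon\sum_i\mathcal L_a^{(i)}$, where the $i$th term acts on $X_i$.

Consider functions $\psi$ that are smooth on $O\times\Theta$ and have all moments bounded on $K$. Let $\mathcal A$ be the algebra of polynomials, with bounded coefficients, in $\varepsilon$ and the corresponding variables $Z(\psi)$. Its elements have bounded moments. Since
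$$\mathcal D_aZ(\psi)=E_\theta\mathcal L_a\psi+\varepsilon Z(\mathcal L_a\psi),$$
the derivation $\mathcal D_a$ preserves $\mathcal A$. For $\Xi$ in $e^{i\tau\cdot F}\mathcal A$, integration by parts in each observation gives
$$E_\theta\mathcal D_a\Xi=-E_\theta[\Xi\,Z(\psi_a)],\qquad\psi_a=f^{-1}\operatorname{div}_x(fw\nabla_xs_a).\tag{3.5}$$

Write $F^j$ for the components of $F$. The matrix $(\mathcal D_aF^j)$ equals $\Gamma\Sigma$ modulo $\varepsilon\mathcal A$. For any $k$, a truncated Neumann series therefore gives $\Omega_{ba}\in\mathcal A$ with
$$\sum_a\Omega_{ba}\mathcal D_aF^j-\delta_{bj}\in\varepsilon^k\mathcal A.$$
Given $\Pi\in\mathcal A$, apply (3.5) to $\Xi=e^{i\tau\cdot F}\Pi\Omega_{ba}$ and sum over $a$. We obtain
$$i\tau_bE_\theta[e^{i\tau\cdot F}\Pi]=E_\theta[e^{i\tau\cdot F}\Pi_b]+O(|\tau|\varepsilon^k),$$
where $\Pi_b\in\mathcal A$ does not depend on $\tau$. Choose $b$ to maximize $|\tau_b|$, and iterate $k$ times starting from $\Pi=1$. For every $k$, this yields
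$$|E_\theta e^{i\tau\cdot F}|\le C_k(|\tau|^{-k}+\varepsilon^k),\qquad|\tau|\ge1.\tag{3.6}$$

*Step 4: conclusion under* (C2). Put $F'=F+\varepsilon^\nu\eta$, where $\eta$ is independent of the data and has a smooth density supported in the unit ball. Compare the density of $F'$ with the convolution of $\varphi_\nu$ and the law of $\varepsilon^\nu\eta$, by Fourier inversion. Let $\gamma=1/(p+d)$.

- The range $|\tau|\le\varepsilon^{-\gamma}$ contributes $O(\varepsilon^{\nu-1})$, by (3.3).
- The range $\varepsilon^{-\gamma}<|\tau|\le\varepsilon^{-2\nu}$ contributes negligibly, by (3.6) and the Gaussian decay of $\hat\varphi_\nu$.
- The remaining range contributes negligibly, by the smoothness of the density of $\eta$.

Thus the density of $F'$ is $\varphi_\nu+O(\varepsilon^{\nu-1})$ uniformly, and in particular it is bounded. This gives (3.4) with $F'$ in place of $\xi$. Outside a negligible event,
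$$|\ell_n(\xi)-\ell_n(F')|\le\operatorname{osc}_{3\varepsilon^\nu}\ell_n(F').$$
By (2.1), the right side has expectation at most $\varepsilon^\nu n^{o(1)}$. This proves (3.4). □

We now construct the estimators. Fix an integer $N\ge2$, a smooth function $\chi:\Theta\to[0,1]$, and a closed ball $\mathcal S$ centered at $0$ in a finite-dimensional space of polynomials on $\mathbb R^d$.

For a point $t$, an array $m=(m_\alpha)_{2\le|\alpha|\le N+1}$ and a polynomial $S$, put
$$e(u)=\sum_{2\le|\alpha|\le N+1}\varepsilon^{|\alpha|-2}\frac{m_\alpha u^\alpha}{\alpha!}-\frac{S(t+\varepsilon u)-S(t)}{\varepsilon}.$$
This is a polynomial in $(\varepsilon,u)$. Let $w_N(u)$ be the Taylor polynomial of degree $N-1$ in $\varepsilon$ of $\exp e(u)$, and let
$$\Psi(b)=\int\ell(b-u)w_N(u)\,du.$$

Write the second-order part of $m$ as the matrix $-\Sigma_m^{-1}$. For $m$ near $m(t)=(m_\alpha(t))$, the function $w_N$ is a Gaussian function times a polynomial. Hence $\Psi$ is smooth in $(b,\varepsilon,t,m,S)$. At $\varepsilon=0$ it is a positive multiple of
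$$E\,\ell\big(b+\Sigma_m\nabla S(t)+N(0,\Sigma_m)\big).$$

By (B2) and the implicit function theorem, $\nabla_b\Psi=0$ has a smooth solution $b=B(\varepsilon,t,m,S)$ on a neighborhood of the compact set $\{\varepsilon=0,\ t\in K',\ m=m(t),\ S\in\mathcal S\}$, with
$$B(0,t,m,S)=\beta[\Sigma_m]-\Sigma_m\nabla S(t).\tag{3.7}$$
Here $\beta[\Sigma_m]$ is the critical point near $\beta(t)$ of $b\mapsto E\ell(b+N(0,\Sigma_m))$.

Let $\hat m_\alpha=n^{-1}\sum_i\lambda_\alpha(X_i,\hat\theta)$. Define
$$T^S=\hat\theta+\varepsilon B\big(\varepsilon,\hat\theta,\hat m,\chi(\hat\theta)S\big)\tag{3.8}$$
when $|\hat m-m(\hat\theta)|$ is below a sufficiently small fixed constant, and $T^S=\hat\theta$ otherwise. In (3.8), $\chi(\hat\theta)S$ is a scalar multiple of the polynomial $S$.

**LEMMA 3.3.** *Under Assumptions A, B and C, the risk $R_n(\theta,T^S)$ has an expansion* (3.1), *uniformly on $K\times\mathcal S$, with*
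$$r_0(\theta,S)=g\big(\theta,\beta(\theta)-\chi(\theta)\Sigma(\theta)\nabla S(\theta)\big).\tag{3.9}$$
*If $S=0$, or if $\chi=1$ near $\theta$ and $\nabla S(\theta)=0$, then*
$$r_1(\theta,S)=V(\theta)-\operatorname{tr}\{A(\theta)\nabla^2S(\theta)\}.\tag{3.10}$$

**PROOF.** We apply Lemma 3.2 to $\xi=(T^S-\theta)/\varepsilon$. Condition (i) follows from Lemma 3.1 and the boundedness of $B$.

Put $\hat u=(\hat\theta-\theta)/\varepsilon$. Outside a negligible event, $|\hat u|$ and $|Z|$ are at most $\log n$, and any given finite collection of the averages $n^{-1}\sum_i\sup_{K'}|\lambda_\alpha(X_i,\cdot)|$ is bounded. Then $\hat\theta$ is interior to $K'$. Taylor expansion of the likelihood equation gives
$$\hat u=Y+\varepsilon\Pi(\varepsilon,Z,\hat u)+O(\varepsilon^{\nu+1}|\hat u|^{\nu+2}),$$
where $\Pi$ is a polynomial with coefficients smooth in $\theta$.

Repeated substitution expands $\hat u$ as a polynomial in $(\varepsilon,Z)$, with error $O(\varepsilon^{\nu+1}(\log n)^C)$. Taylor's formula then gives such expansions for $\hat m$ and for the term $B$ in (3.8). This proves (ii), and (3.7) gives (3.9).

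Now assume the conditions of (3.10), and let $Z_2=Z(\nabla_\theta^2\lambda)$. The first terms of the expansions are
$$\hat u=Y+\varepsilon\Sigma\{Z_2Y+\tfrac12L[Y,Y]\}+\cdots,\qquad\Sigma_{\hat m}=\Sigma+\varepsilon\Sigma(Z_2+L[Y])\Sigma+\cdots.$$
By the heat equation, the derivative of $\beta[\Sigma]$ in the direction $\dot\Sigma$ is $-\frac12H^{-1}\nabla_b^3g[\dot\Sigma]$. Up to a nonrandom vector, therefore,
$$F_1=\Sigma\{Z_2Y+\tfrac12L[Y,Y]\}-\tfrac12H^{-1}\nabla_b^3g\big[\Sigma(Z_2+L[Y])\Sigma\big]-\Sigma\nabla^2S(\theta)Y.\tag{3.11}$$

Put $\mu_{ijk}=E_\theta[(\partial_i\partial_j\lambda)s_k]$. Then $E^*((Z_2)_{ij}\mid Y)=\sum_k\mu_{ijk}Y_k$. With $\partial_a\ell$ evaluated at $\beta+Y$, Gaussian integration by parts gives
$$E^*\partial_a\ell=0,\qquad E^*[Y_j\partial_a\ell]=(H\Sigma)_{aj},\qquad E^*[Y_jY_k\partial_a\ell]=\sum_{b,c}g_{abc}\Sigma_{bj}\Sigma_{ck}.$$
The three terms of (3.11) thus contribute to (3.2) the amounts
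$$G\cdot(\mu+\tfrac12L),\qquad-\tfrac12G\cdot(\mu+L),\qquad-\operatorname{tr}(A\nabla^2S).$$
Hence $r_1=\frac16G\cdot(\kappa+3\mu)-\operatorname{tr}(A\nabla^2S)$. Since $G$ is symmetric, three differentiations of $\int f=1$ give $G\cdot(\kappa+3\mu+L)=0$. This proves (3.10). □

**LEMMA 3.4.** *Let Assumptions A and B hold. Suppose that the ball $\{|\theta-t|\le r\}$ lies in $K$ and that $\chi=1$ on it. For $S=S_n\in\mathcal S$, let $\pi$ be the prior on this ball with density proportional to $e^{-S/\varepsilon}$. Suppose that $\pi(|\theta-t|>r/4)$ is negligible. Then every estimator $T$ satisfies*
$$\int R_n(\theta,T)\,d\pi\ge\int R_n(\theta,T^S)\,d\pi+c\int E_\theta\min\{n|T-T^S|^2,1\}\,d\pi-C\varepsilon^N,\tag{3.12}$$
*with constants not depending on $T$.*

**PROOF.** Let $\mathcal G$ be the set of samples with the following four properties.

1. $|\hat\theta-t|\le r/2$.
2. $|\hat m-m(\hat\theta)|\le\sqrt\varepsilon$.
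3. $n^{-1}\sum_i\sup_{K'}|\lambda_\alpha(X_i,\cdot)|\le C$ for $|\alpha|=N+2$.
4. The likelihood ratio of $\hat\theta+\varepsilon u$ to $\hat\theta$ is at most $e^{-c|u|^2}$ whenever $|u|\ge\log n$ and $\hat\theta+\varepsilon u\in K'$.

For $|\theta-t|\le r/4$, the complement of $\mathcal G$ is negligible under $P_\theta$. This follows from Lemma A.1(iii) and from Lemma 3.1 applied at radius $\frac14\log n$. The complement is therefore negligible under the joint law of parameter and data. Since $E_\theta\ell(\sqrt n(T^S-\theta))^2$ is bounded, it contributes negligibly to the Bayes risk of $T^S$.

Fix a sample in $\mathcal G$. Let $w_*(u)$ be the posterior density of $u=(\theta-\hat\theta)/\varepsilon$, rescaled so that $w_*(0)=1$. Evaluate $e$, $w_N$, $\Psi$ and $B$ at $(\varepsilon,\hat\theta,\hat m,S)$.

For $|u|\le\log n$, the likelihood equation and property 3 give
$$\log w_*(u)=e(u)+O(\varepsilon^N|u|^{N+2}).$$
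In this range $e(u)\le C-c|u|^2$, and this remains true when $\varepsilon$ is replaced by any smaller nonnegative number. For $|u|>\log n$, both $w_*$ and $|w_N|$ are at most $Ce^{-c|u|^2}$. Taylor's formula in $\varepsilon$ now yields
$$|w_*(u)-w_N(u)|\le C\varepsilon^Ne^{-c|u|^2}\qquad\text{for all }u.\tag{3.13}$$
In particular, $I=\int w_*$ lies between two positive constants.

The posterior loss of the estimate $\hat\theta+\varepsilon b$ is
$$\Psi_*(b)=I^{-1}\int\ell(b-u)w_*(u)\,du.$$
On any fixed ball $|b|\le C_0$, it equals $\Psi(b)/I+O(\varepsilon^N)$ by (3.13). On that ball $\Psi/I$ differs from $g(\hat\theta,b+\Sigma(\hat\theta)\nabla S(\hat\theta))$ by $o(1)$ in $C^2$, uniformly over $\mathcal G$. The critical point $B$ is within $o(1)$ of the unique nondegenerate minimizer of the latter function. By compactness, for $C_0$ large,
$$\Psi(b)-\Psi(B)\ge c|b-B|^2,\qquad|b|\le C_0.$$

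Moreover $\Psi_*(B)=\rho(\hat\theta)+o(1)$. The posteriors of $u$ are uniformly tight, and $\liminf_{|z|\to\infty}\ell(z)>\max_K\rho$. We may therefore choose $C_0$ so that $\Psi_*(b)\ge\max_K\rho+c$ for $|b|>C_0$. Altogether,
$$\Psi_*(b)\ge\Psi_*(B)+c\min\{|b-B|^2,1\}-C\varepsilon^N\qquad\text{for all }b.$$
Integrate over $\mathcal G$ and over the randomization of $T$, and use $\ell\ge0$ outside $\mathcal G$. □

## 4. Main theorems.

We begin with the second term of Takagi's bound, which needs no hypothesis about a maximum.

**THEOREM 4.1.** *Let Assumptions A, B and C hold, and let $K$ be the closure of a nonempty open set. Then*
$$\sqrt n\,\mathcal M_n(\rho)\to\max_KV.$$
*In particular, for every $t\in\Theta$,*
$$\lim_{\delta\to0}\lim_{n\to\infty}\inf_T\sup_{|\theta-t|\le\delta}\sqrt n\{R_n(\theta,T)-\rho(\theta)\}=V(t).$$

**PROOF.** Take $N=2$ and $\chi=1$. Lemma 3.3 gives $R_n(\theta,T^0)=\rho+\varepsilon V+O(\varepsilon^2)$, which proves the upper bound.

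For $t$ interior to $K$, take $S=\sqrt\varepsilon\,|\theta-t|^2$. The same lemma gives
$$R_n(\theta,T^S)=\rho(\theta)+\varepsilon V(\theta)+O(\varepsilon|\theta-t|^2+\varepsilon^{3/2}).$$
The prior of Lemma 3.4 concentrates at $t$, so $\liminf\sqrt n\,\mathcal M_n(\rho)\ge V(t)$. The continuity of $V$ completes the proof. □

Say that a smooth function $U$ has a *simple maximum* at $\theta^*$ if $\theta^*$ is its only maximizer on $K$, lies in the interior of $K$, and $D=-\nabla^2U(\theta^*)$ is positive definite. With $A=A(\theta^*)$, put
$$\omega(U)=\operatorname{tr}\big\{(A^{1/2}DA^{1/2})^{1/2}\big\}.$$
The sign $\sim$ below means that each partial sum has an error of the order of the next power of $n$.

**THEOREM 4.2.** *Let Assumptions A, B and C hold, and let $q$ be smooth on $\Theta$.*

(I) *If $U=\rho-q$ has a simple maximum at $\theta^*$, there are constants $a_k$ such that*
$$\mathcal M_n(q)\sim U(\theta^*)+\{V(\theta^*)-\omega(U)\}n^{-1/2}+\sum_{k\ge2}a_kn^{-k/2}.$$

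(II) *If $U=V-q$ has a simple maximum at $\theta^*$, there are constants $a_k'$ such that*
$$\mathcal M_n(\rho+n^{-1/2}q)\sim U(\theta^*)n^{-1/2}-\omega(U)n^{-3/4}+\sum_{k\ge4}a_k'n^{-k/4}.$$

*In either case, for every $p$, some estimator of the form* (3.8) *attains the minimax value up to $O(n^{-p})$.*

The choice $q=0$ gives (1.1) and (1.2).

**PROOF.** We treat the two cases together. Define a small parameter $h$ and a normalized criterion $\mathcal R_n$ by
$$\begin{aligned}\text{(I)}\quad&h=\varepsilon,&\mathcal R_n&=R_n-q,\\ \text{(II)}\quad&h=\sqrt\varepsilon,&\mathcal R_n&=\varepsilon^{-1}(R_n-\rho)-q.\end{aligned}$$
Also put
$$W(\theta,y)=\begin{cases}g(\theta,\beta(\theta)-\Sigma(\theta)y)-\rho(\theta)&\text{in case (I)},\\ \frac12y^\top A(\theta)y&\text{in case (II)}.\end{cases}$$
In both cases $W\ge0$ and $W=\frac12y^\top A(\theta)y+O(|y|^3)$.

Fix $M\ge2$ and take $N=M+1$. Write $x=\theta-\theta^*$, and let $\mathcal P$ be the space of polynomials in $x$ of degree at most $2M$ with no constant term.

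*Step 1: flattening the leading term.* We find $S_0\in\mathcal P$ such that
$$U(\theta)+W(\theta,\nabla S_0(\theta))=U(\theta^*)-|x|^{2M}+O(|x|^{2M+1}).\tag{4.1}$$
Take its linear part to be zero and its quadratic part to be $\frac12x^\top Qx$, where
$$Q=A^{-1/2}(A^{1/2}DA^{1/2})^{1/2}A^{-1/2}.$$
Since $QAQ=D$, (4.1) holds through degree two. Note that $Q$ is positive definite and $\operatorname{tr}(AQ)=\omega(U)$.

Adding a homogeneous polynomial $P$ of degree $k\ge3$ changes the left side of (4.1) by
$$(AQx)\cdot\nabla P+O(|x|^{k+1}).$$
The matrix $AQ$ is diagonalizable with positive eigenvalues. In its eigencoordinates, the operator
$$P\mapsto(AQx)\cdot\nabla P\tag{4.2}$$
multiplies each nonconstant monomial by a positive number. It is therefore invertible on the homogeneous polynomials of each degree $k\ge1$. We can thus solve (4.1) successively in degrees $3,\dots,2M$.

*Step 2: the cutoff.* Choose $r>0$ so small that the ball $|x|\le2r$ lies in $K$ and the following hold on it:

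- $S_0\ge c|x|^2$;
- $W(\theta,\cdot)$ is convex on the segment from $0$ to $\nabla S_0(\theta)$;
- the left side of (4.1) is less than $U(\theta^*)$ for $x\ne0$.

Let $\chi$ be supported in this ball and equal to $1$ for $|x|\le r$. Convexity gives $W(\theta,\chi\nabla S_0)\le W(\theta,\nabla S_0)$ on the ball. Since $\theta^*$ is the only maximizer of $U$,
$$U(\theta)+W(\theta,\chi(\theta)\nabla S_0(\theta))<U(\theta^*),\qquad\theta\in K\setminus\{\theta^*\}.\tag{4.3}$$

*Step 3: flattening the whole expansion.* Let $\mathcal S\subset\mathcal P$ be a ball centered at $0$ with $S_0$ in its interior. Using the coefficients of Lemma 3.3, define
$$\Phi(\theta,h,S)=\begin{cases}\sum_{k<N}h^kr_k(\theta,S)-q(\theta)&\text{in case (I)},\\[3pt] h^{-2}\big\{\sum_{k<N}h^{2k}r_k(\theta,hS)-\rho(\theta)\big\}-q(\theta)&\text{in case (II)}.\end{cases}$$
By (3.9), $r_0(\theta,hS)-\rho(\theta)$ vanishes to second order at $h=0$. So $\Phi$ is smooth near $h=0$ in both cases. By (3.9) and (3.10),
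$$\Phi(\theta,0,S)=U(\theta)+W(\theta,\chi(\theta)\nabla S(\theta)).\tag{4.4}$$

Map $(h,S)$ to the terms of degrees $1,\dots,2M$ in the Taylor series at $\theta^*$ of $\Phi(\cdot,h,S)+|x|^{2M}$. This is a smooth map into $\mathcal P$, and it vanishes at $(0,S_0)$ by (4.1). Its derivative in $S$ at that point sends $P\in\mathcal P$ to the corresponding Taylor polynomial of
$$\nabla_yW(\theta,\nabla S_0)\cdot\nabla P=\{AQx+O(|x|^2)\}\cdot\nabla P.$$
This linear map is block triangular with respect to degree, with the invertible diagonal blocks (4.2).

The implicit function theorem now gives a smooth curve $h\mapsto S_h$ through $S_0$ on which the map vanishes. Put $v(h)=\Phi(\theta^*,h,S_h)$. This function is smooth and, uniformly for small $h$,
$$\Phi(\theta,h,S_h)=v(h)-|x|^{2M}+O(|x|^{2M+1}).\tag{4.5}$$

*Step 4: the upper bound.* Let $T_n^{(M)}$ be $T^{S_h}$ in case (I) and $T^{hS_h}$ in case (II). Lemma 3.3 gives
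$$\mathcal R_n(\theta,T_n^{(M)})=\Phi(\theta,h,S_h)+O(h^M).\tag{4.6}$$
By (4.5), $\Phi(\theta,h,S_h)\le v(h)$ on a fixed neighborhood of $\theta^*$. For small $h$, the same inequality holds on the rest of $K$ by (4.3), (4.4) and compactness. Hence
$$\sup_K\mathcal R_n(\theta,T_n^{(M)})\le v(h)+O(h^M).\tag{4.7}$$

*Step 5: the lower bound.* In both cases the prior $\pi$ that Lemma 3.4 associates with $T_n^{(M)}$ has density proportional to $e^{-S_h/h}$ on $|x|\le r$. Since $S_h=S_0+O(h)$, this density satisfies
$$ch^{-d/2}e^{-C|x|^2/h}\le\frac{d\pi}{d\theta}\le Ch^{-d/2}e^{-c|x|^2/h},\qquad|x|\le r.\tag{4.8}$$
Thus Lemma 3.4 applies, and $\int|x|^{2M}d\pi=O(h^M)$. Combining (3.12), (4.5) and (4.6), we obtain for every estimator $T$
$$\sup_K\mathcal R_n(\theta,T)\ge v(h)-Ch^M+c\int E_\theta\min\{n|T-T_n^{(M)}|^2,1\}\,d\pi.\tag{4.9}$$

By (4.7) and (4.9),
$$\inf_T\sup_K\mathcal R_n(\theta,T)=v(h)+O(h^M).$$
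Taylor's formula for $v$ gives an expansion with error $O(h^M)$. The left side does not depend on $M$, so the coefficients obtained for different $M$ agree. This proves the existence of the complete expansions and the last assertion of the theorem.

*Step 6: the first two coefficients.* Clearly $v(0)=U(\theta^*)$. Since $\nabla S_0(\theta^*)=0$, the derivative of $\Phi(\theta^*,0,S)$ in $S$ vanishes at $S_0$. Therefore $v'(0)=\partial_h\Phi(\theta^*,0,S_0)$.

In case (I), (3.10) gives $v'(0)=V(\theta^*)-\operatorname{tr}(AQ)$. In case (II),
$$r_0(\theta^*,hS_0)=\rho(\theta^*),\qquad r_1(\theta^*,hS_0)=V(\theta^*)-h\operatorname{tr}(AQ),$$
so $v'(0)=-\operatorname{tr}(AQ)$. □

The last theorem is the necessary condition that accompanies these expansions. We keep the notation $h$ and $T_n^{(M)}$ of the preceding proof.

**THEOREM 4.3.** *In either case of Theorem 4.2, suppose that $T_n$ attains the minimax value up to a negligible error, as an exactly minimax estimator does. Then, for every $M\ge2$ and $C_0>0$,*
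$$\sup_{|\theta-\theta^*|\le C_0\sqrt h}E_\theta\min\{n|T_n-T_n^{(M)}|^2,1\}=O(n^{1+d/2}h^M).\tag{4.10}$$
*In particular, in every dimension,*
$$\sqrt n(T_n-\theta^*)-\frac{J(\theta^*)^{-1}}{\sqrt n}\sum_{i=1}^ns(X_i,\theta^*)-\beta(\theta^*)\to0\tag{4.11}$$
*in $P_{\theta^*}$-probability.*

**PROOF.** Put $\Delta=\min\{n|T_n-T_n^{(M)}|^2,1\}$. By (4.7) and (4.9), $\int E_\theta\Delta\,d\pi=O(h^M)$.

Let $|\theta-\theta^*|\le C_0\sqrt h$. By (4.8), the ball of radius $\varepsilon$ about $\theta$ has prior mass at least $c\varepsilon^d$. It therefore contains a point $\theta'=\theta+\varepsilon u$ with
$$E_{\theta'}\Delta\le Cn^{d/2}h^M.$$
Outside a $P_\theta$-negligible event, Taylor's formula and Lemma A.1(iii) give
$$\log\Lambda(u)=u\cdot Z(s)+O(1)\ge-\log n.$$
Hence $E_\theta\Delta\le nE_{\theta'}\Delta$ up to a negligible term, which proves (4.10).

The estimator $T_n^{(M)}$ satisfies (4.11), by (3.7) and $\nabla S_h(\theta^*)=O(h)$. Taking $M$ large in (4.10) transfers (4.11) to $T_n$. □

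**REMARK 4.4.** Replacing $\ell(z)$ by $\ell(-z)$ preserves $\rho$ and $A$ and changes the sign of $V$. A loss and its mirror image thus have the same first-order bound. In case (I), their minimax values differ by $2V(\theta^*)n^{-1/2}+O(n^{-1})$. Beyond first order, the effect of asymmetry is therefore more than a shift.

**REMARK 4.5.** The priors of Step 5 are least favorable up to $O(h^M)$ and are approximately $N(\theta^*,hQ^{-1})$. Their width is $n^{-1/4}$ in case (I) and $n^{-1/8}$ in case (II). The quantity $h\omega(U)$ is the lowest eigenvalue of the harmonic oscillator $-2h^2\operatorname{div}(A\nabla)+\frac12x^\top Dx$. It takes the place of Levit's Dirichlet eigenvalue.

**REMARK 4.6.** Theorems 4.2 and 4.3 do not cover degenerate maxima or maxima on the boundary of $K$. None of the theorems covers a nonsmooth loss with lattice data.

## 5. Examples.

We return to the two losses for which Takagi (1994) computed $\rho$ and $\beta$.

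**5.1. Linear loss.** Let $\ell(z)=c_1z_++c_2z_-$ with $c_1,c_2>0$. Let $z_0$ be the standard normal quantile of order $c_2/(c_1+c_2)$, and put $c_0=(c_1+c_2)\varphi(z_0)$, where $\varphi$ is the standard normal density. With $\sigma=J^{-1/2}$,
$$\rho=c_0\sigma,\qquad A=c_0\sigma^3,\qquad V=\tfrac16c_0z_0\sigma^4L.$$

Let $\theta$ be the correlation of a bivariate normal distribution with zero means and unit variances, and let $K=[-a,a]$ with $0<a<1$. Condition (C2) holds, and
$$\sigma=\frac{1-\theta^2}{\sqrt{1+\theta^2}},\qquad V=-\frac{2c_0z_0}{3}\,\frac{\theta(3+\theta^2)(1-\theta^2)}{(1+\theta^2)^2}.$$
The function $\rho$ has a simple maximum at $0$, with $D=3c_0$. The minimax risk therefore has a complete expansion beginning
$$\mathcal M_n(0)=c_0\big(1-\sqrt{3/n}\big)+O(n^{-1}).$$
If $c_1\ne c_2$, then $\max_KV>0$. By Theorem 4.1, no estimator then stays within $o(n^{-1/2})$ of the first-order bound throughout $K$.

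**5.2. LINEX loss.** Let $\ell(z)=e^{cz}-cz-1$ with $c\neq0$. Condition (C1) holds, and
$$\rho=\tfrac12c^2\Sigma,\qquad A=c^2\Sigma^2,\qquad V=-\tfrac16c^3\Sigma^3L.$$
Consider Bernoulli trials with success probability $p$. In each case below, $K$ is a compact subinterval of $(0,1)$ with the stated maximum point in its interior.

First let $\theta=p^2$. Then $\Sigma=4\theta^{3/2}-4\theta^2$ has its maximum at $\theta^*=9/16$. There $\Sigma=27/64$, $\Sigma''=-4$ and $L=-512/243$. Part (I) of Theorem 4.2 gives
$$\mathcal M_n(0)=\frac{27c^2}{128}\Big\{1+\Big(\frac c8-2\sqrt2\Big)n^{-1/2}\Big\}+O(n^{-1}).$$
The second term depends on the sign of $c$, while the first does not.

Next let $\theta=p$ and $c>0$. Then $V=\frac13c^3p(1-p)(2p-1)$ has its maximum at $p^*=(1+3^{-1/2})/2$. There $A=c^2/36$ and $D=2c^3/\sqrt3$. Part (II) gives
$$\mathcal M_n(\rho)=\frac{c^3}{18\sqrt3}\,n^{-1/2}-\Big(\frac{c^5}{18\sqrt3}\Big)^{1/2}n^{-3/4}+O(n^{-1}).$$

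As a check, for $\theta=p$ and squared error, part (I) gives $\frac14-\frac12n^{-1/2}+O(n^{-1})$. This agrees with the exact value $\frac14(1+n^{-1/2})^{-2}$ obtained on $[0,1]$ by Hodges and Lehmann (1950).

## APPENDIX

We record the consequences of Assumption A used above, and sufficient conditions on the loss.

**LEMMA A.1.** *Let Assumption A hold.*

(i) *The $P_\theta$-expectation of any polynomial in the $\lambda_\alpha(X,\theta)$, $\alpha\ne0$, is smooth in $\theta$ and may be differentiated under the integral sign.*

(ii) *On each compact subset of $\Theta$, $\int\sqrt{f(\cdot,\theta)f(\cdot,t)}\le1-c|t-\theta|^2$.*

(iii) *If each absolute moment of $\psi(X,\theta)$ under $P_\theta$ is bounded on $K$, then $Z(\psi)$ has bounded moments. Moreover, $\{|Z(\psi)|>c\log n\}$ is negligible for every $c>0$.*

**PROOF.** (i) If $P$ is such a polynomial, then $\partial_j(Pf)=P_jf$ for another such polynomial $P_j$, and $E_\theta|P_j|$ is locally bounded. Integration along segments and Fubini's theorem show that $E_\theta P$ is locally Lipschitz. The same is true of $E_\theta P_j$, which is therefore the continuous $j$th partial derivative of $E_\theta P$. Now iterate.

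(ii) The second derivatives of $\sqrt f$ are locally bounded in $L^2$. Thus $\theta\mapsto\sqrt{f(\cdot,\theta)}$ is a $C^1$ map into $L^2$. It is injective, and its derivative has Gram matrix $J/4$. By compactness it satisfies a lower Lipschitz bound, which is the assertion.

(iii) The moments are bounded by Rosenthal's inequality. Truncating $\psi$ at $n^{1/4}$ changes its mean negligibly and changes the sample only on a negligible event. Bernstein's inequality bounds the remaining probability by $Ce^{-c'(\log n)^2}$. □

**LEMMA A.2.** *Let* (B1) *hold. If $\ell$ is convex and tends to infinity as $|z|\to\infty$, then* (B2) *holds. If all sublevel sets of $\ell$ are convex, then* (2.1) *holds.*

**PROOF.** In the first case $g(\theta,b)\ge\ell(b)\to\infty$, by Jensen's inequality. For $v\ne0$, the distribution $\partial_v^2\ell$ is a nonnegative measure. It is nonzero, because $\ell$ cannot be affine along a line. Its Gaussian convolution $\partial_v^2g$ is therefore everywhere positive, and (B2) follows.

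In the second case, for $|z|\le r$, the oscillation $\operatorname{osc}_\delta\ell(z)$ is at most the measure of the set of levels $y\in[0,Ce^{C(r+1)}]$ for which $z$ lies within $\delta$ of the boundary of $\{\ell\le y\}$. The $\delta$-neighborhood of the boundary of a convex set meets the ball of radius $r$ in volume $O(\delta r^{d-1})$. Integrating over $y$ gives (2.1). □
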